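# Second-Order Equivalence for Squared Slack Variables with a Convex Normalization Characterizes Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constraint over a symmetric cone can be replaced by an equation with squared slack variables. The reformulation is known to have two properties. Regular solutions of the conic problem satisfy the second-order sufficient condition of the new problem, and that condition forces the multiplier into the dual cone. We prove a converse. Consider a proper cone that is the set of squares of an arbitrary commutative bilinear map, in any number of variables. Suppose that the slack can be made unique by restricting it to a closed convex cone, as $y\ge 0$ does in the scalar case. If the first property holds for this choice of slack and the second one holds as well, then the cone is symmetric. No Jordan identity, homogeneity or self-duality is assumed. Examples show that neither property can be omitted, and that the bilinear map need not be a Jordan product.

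**Keywords:** Karush-Kuhn-Tucker conditions, nonlinear conic programming, second-order sufficient condition, slack variables, symmetric cones.

## 1 Introduction

Squared slack variables turn a conic constraint $g(x)\in\mathcal K$ into the equation $g(x)=y\circ y$, and so turn a conic problem into a *nonlinear programming* (NLP) problem. The price is that the Karush-Kuhn-Tucker (KKT) conditions no longer require the multiplier to lie in the dual cone. For second-order cones, Fukuda and Fukushima [7] showed that this information returns at second order. A nondegenerate, strictly complementary KKT pair satisfying the conic second-order sufficient condition gives a point satisfying the NLP one. Conversely, every KKT point satisfying the NLP condition gives a KKT pair of the conic problem.

Lourenço, Fukuda and Fukushima extended this equivalence to semidefinite cones [12], and then to all *symmetric cones* [13]. Ding and Wright [5] treated second-order necessary conditions in the semidefinite case, and Levin, Kileel and Boumal [10] gave criteria under which a given parametrization preserves stationarity. Li and Fukuda [11] recently reformulated the exponential cone with a nonpolynomial map. Many nonsymmetric cones, however, are sets of squares of bilinear maps. This is true of homogeneous cones, by triangular factorization [15], and of nonnegative trigonometric polynomials, by the Fejér-Riesz theorem. One may therefore ask whether the Jordan algebra in [7, 12, 13] is only a tool of the proofs, or whether the equivalence itself requires symmetry.

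We show that it requires symmetry, under one side condition. The theorems of [7, 12, 13] do not hold for every square root of $g(x)$, so a root has to be selected. We assume that the selected roots form a closed convex cone, as they do for the usual choice $y\in\mathcal K$. Otherwise, the bilinear map and the number of slack variables are arbitrary. Our main result, Theorem 5.7, says that a proper cone has such a reformulation, with both directions of the equivalence, if and only if it is symmetric. The "if" part is essentially due to [7, 13]. As far as we know, the "only if" part is new.

Earlier characterizations of symmetric cones, such as the Koecher-Vinberg theorem [6] and those in [1, 8], assume a large automorphism group. Here, the automorphisms have to be constructed from optimality conditions. We argue by induction, passing to the tangent cone at a generic extreme ray. The use of quadrics through a general point, and of a module structure on the second fundamental form, is borrowed from the work of Zak [16] and Landsberg [9] on secant varieties. The last step uses a construction of homogeneous cones due to Vinberg [15] and Rothaus [14].

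Section 2 states the two properties and puts them in algebraic form. Section 3 studies faces and square roots. Section 4 gives the reduction to a lower dimension, and Section 5 proves the main result. Section 6 contains examples, and Section 7 some final remarks.

## 2 Preliminaries

We write $\operatorname{int}$, $\operatorname{ri}$ and $\operatorname{bd}$ for interior, relative interior and boundary. A cone is *proper* if it is closed, convex and pointed, with nonempty interior. An *extreme vector* is a nonzero point on an extreme ray. The dual $F^*$ of a cone $F$ is taken inside $\operatorname{span}F$. The Jacobian of $g$ is $Jg$. Standard facts on semialgebraic sets are taken from [2].

A *product* is a commutative bilinear map $\circ:\mathbb R^\ell\times\mathbb R^\ell\to\mathbb R^m$. We write $y^2:=y\circ y$, and always assume that
$$\mathcal K:=\{y^2: y\in\mathbb R^\ell\}$$
is a proper cone. Define the matrix $D_y$ and the symmetric matrix $A_\lambda$ by
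$$D_yz:=y\circ z,\qquad \langle A_\lambda y,z\rangle:=\langle\lambda,y\circ z\rangle .$$
Then $\lambda\in\mathcal K^*$ if and only if $A_\lambda$ is positive semidefinite. We also set
$$Z_y:=\ker D_y,\qquad L_y:=\{\lambda:A_\lambda y=0\}=(\operatorname{im}D_y)^\perp,\qquad N_y:=\mathcal K^*\cap L_y=\mathcal K^*\cap(y^2)^\perp .$$

**Definition 2.1.** *A convex normalization is a closed convex cone $\mathcal C\subset\mathbb R^\ell$ such that each $s\in\mathcal K$ is the square of exactly one element of $\mathcal C$. This element is denoted by $\sqrt s$.*

For twice continuously differentiable $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$, consider the problems
$$\underset{x}{\text{minimize}}\ f(x)\quad\text{subject to}\quad g(x)\in\mathcal K,\tag{P1}$$
$$\underset{x,y}{\text{minimize}}\ f(x)\quad\text{subject to}\quad g(x)-y\circ y=0.\tag{P2}$$

Let $g(x)=y^2$ and $\nabla f(x)=Jg(x)^\top\lambda$. Then $(x,\lambda)$ is a *KKT pair* of (P1) if $\lambda\in N_y$, and $(x,y,\lambda)$ is a *KKT triple* of (P2) if $\lambda\in L_y$. A KKT pair satisfies

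- *nondegeneracy* if $\ker Jg(x)^\top\cap\operatorname{span}N_y=\{0\}$;
- *strict complementarity* if $\lambda\in\operatorname{ri}N_y$;
- *quadratic growth* if $f(x')\ge f(x)+\gamma\|x'-x\|^2$ for some $\gamma>0$ and all feasible $x'$ near $x$.

For second-order cones, under nondegeneracy, quadratic growth is equivalent to the conic second-order sufficient condition [3, 4]. We use it because it makes sense for every cone.

A KKT triple satisfies the *linear independence constraint qualification* (LICQ) if $\ker Jg(x)^\top\cap L_y=\{0\}$. It satisfies the *second-order sufficient condition* (SOSC-NLP) if
$$\langle\nabla^2(f-\langle\lambda,g\rangle)(x)v,v\rangle+2\langle A_\lambda w,w\rangle>0$$
for all nonzero $(v,w)$ with $Jg(x)v=2y\circ w$.

The following properties of a product with a convex normalization correspond to Propositions 3.11 and 3.6 of [7]. They are required for all $n$, $f$ and $g$.

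**(A)** If a KKT pair $(x,\lambda)$ satisfies nondegeneracy, strict complementarity and quadratic growth, then $(x,\sqrt{g(x)},\lambda)$ satisfies SOSC-NLP.

**(B)** If a KKT triple $(x,y,\lambda)$ satisfies LICQ and SOSC-NLP, then $(x,\lambda)$ is a KKT pair.

We say that $\lambda$ *certifies* $y$ if $\lambda\in L_y$ and $A_\lambda$ is positive definite on $Z_y$. In this case $A_\lambda+4\rho D_y^\top D_y$ is positive definite for large $\rho$. Hence, for some $\gamma>0$,
$$\langle\lambda,u^2\rangle+\rho\|u^2-y^2\|^2\ge\gamma\|u-y\|^2\quad\text{for all }u\text{ near }y.\tag{2.1}$$
Consider the following conditions.

**(H1)** Every $y\in\mathcal C$ is certified by some $\lambda\in N_y$, and hence by every $\lambda\in\operatorname{ri}N_y$.

**(H2)** If $\lambda$ certifies some $y\in\mathbb R^\ell$, then $\lambda\in\mathcal K^*$.

**Proposition 2.2.** *Property (A) is equivalent to (H1), and property (B) is equivalent to (H2).*

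*Proof.* Taking $v=0$ in SOSC-NLP shows that $\lambda$ certifies $y$. So (H2) implies (B). Conversely, let $\lambda$ certify $y$, and take $g(x)=x$ and $f(x)=\langle\lambda,x\rangle+\rho\|x-y^2\|^2$ with $\rho$ large. Then $(y^2,y,\lambda)$ satisfies LICQ and SOSC-NLP. So (B) implies (H2).

Assume (A), and let $y\in\mathcal C$ and $\lambda\in\operatorname{ri}N_y$. For $(x,\tau)\in\operatorname{span}N_y\times\mathbb R$, take $g=y^2+x$ and $f=\langle\lambda,x\rangle+\tau^2$. Feasible points have $x\in N_y^*$, so $\langle\lambda,x\rangle\ge\gamma\|x\|$ for some $\gamma>0$. Thus (A) applies at the origin, and $\lambda$ certifies $y$.

Finally, assume (H1). Let $(x,\lambda)$ be as in (A) and $y=\sqrt{g(x)}$. LICQ holds by Lemma 3.1(c) below, whose proof uses only (H1). The point $(x,y)$ is a local minimizer of $f-\gamma\|\cdot-x\|^2$ on the feasible set of (P2). By the second-order necessary condition, the form in SOSC-NLP is at least $2\gamma\|v\|^2$. When $v=0$, it is positive by (H1). $\square$

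A cone is *symmetric* if it is homogeneous and self-dual for some inner product. Equivalently, it is the cone of squares $\mathcal J_+$ of a Euclidean Jordan algebra $(\mathcal J,\bullet)$. We write $e$ for the identity, and $\mathcal J(c,\theta)$ for the $\theta$-eigenspace of multiplication by an idempotent $c$. The following facts are standard [6].

1. With respect to $\operatorname{tr}(a\bullet b)$, an idempotent $c$ exposes the face $\mathcal J_+\cap\mathcal J(c,0)$, which spans $\mathcal J(c,0)$. All faces arise in this way. The span of a face other than $\mathcal J_+$ contains no invertible element.
2. The extreme vectors are the positive multiples of the primitive idempotents. Together with their negatives and zero, they form the algebraic set of elements of rank at most one.
3. Let $\mathcal J$ be simple of rank $r\ge2$. Its automorphisms act transitively on pairs $c,c'$ of orthogonal primitive idempotents, and $d:=\dim\big(\mathcal J(c,\frac12)\cap\mathcal J(c',\frac12)\big)$ is positive. The primitive idempotents form a connected manifold of dimension $(r-1)d=\dim\mathcal J(c,\frac12)$. Faces of rank two have dimension $d+2$.
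4. A primitive idempotent is orthogonal to some nonzero element of each face of rank two, because its projection onto the span of that face has rank at most one.

## 3 Faces and Square Roots

From now until the end of Section 5, we consider a product with a convex normalization satisfying (H1). For a face $F$ of $\mathcal K$, let $E(F):=\{u:u^2\in F\}$.

**Lemma 3.1.** *The following statements hold.*

(a) *We have $\ell=m$, and $A_\lambda$ is positive definite for some $\lambda$. The square root is continuous, and $\mathcal C$ is pointed.*

(b) *Every face $F$ is exposed, and $E(F)$ is a subspace of dimension $\dim F$. A point $y\in\mathcal C\cap E(F)$ is interior to this set in $E(F)$ if and only if $y^2\in\operatorname{ri}F$. The restricted product $E(F)\times E(F)\to\operatorname{span}F$, with normalization $\mathcal C\cap E(F)$, satisfies (H1).*

(c) *For $y\in\mathcal C$, we have $L_y=\operatorname{span}N_y$ and $\dim Z_y=\dim N_y$.*

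(d) *The set $\operatorname{int}\mathcal C$ is a connected component of $\{u:\det D_u\ne0\}$. In particular, $\mathcal C$ is semialgebraic.*

*Proof.* (a) Condition (H1) at $y=0$ gives a positive definite $A_\lambda$. So squaring is a proper map, and it is a homeomorphism from $\mathcal C$ to $\mathcal K$. Pointedness follows from $(-y)^2=y^2$. The equality $\ell=m$ is the case $F=\mathcal K$ of (b).

(b) Let $y\in\mathcal C$, $\lambda\in\operatorname{ri}N_y$ and $F=\mathcal K\cap\lambda^\perp$. Then $E(F)=\ker A_\lambda$. By (H1), the map $D_y:E(F)\to\operatorname{span}F$ is injective. Squaring maps $E(F)$ onto $F$, so the dimensions are equal, and squaring is a local diffeomorphism at $y$ between these spaces. Hence $y^2\in\operatorname{ri}F$, which shows that every face arises in this way. By continuity, the square root is the local inverse, so $y$ is interior to $\mathcal C\cap E(F)$. The converse follows from invariance of domain. For the last claim, project the certifying vectors onto $\operatorname{span}F$.

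(c) Let $\mu\in L_y$ and $\lambda\in\operatorname{ri}N_y$. For small $\varepsilon$, the vector $\lambda+\varepsilon\mu$ certifies $y$. Apply (2.1) to it with $u=\sqrt{y^2+\delta s}$ and $s\in\mathcal K$, and let $\delta\downarrow0$. This gives $\langle\lambda+\varepsilon\mu,s\rangle\ge0$, so $\lambda+\varepsilon\mu\in N_y$. Also, $\dim L_y=\dim Z_y$ because $D_y$ is square.

(d) By (b) and (c), $D_y$ is invertible on $\operatorname{int}\mathcal C$ and singular on $\operatorname{bd}\mathcal C$. $\square$

**Lemma 3.2.** *If $y\circ z=0$ and $y+z\in\mathcal C$, then $y,z\in\mathcal C$. Consequently, with $|u|:=\sqrt{u^2}$, we have $u_+:=(|u|+u)/2\in\mathcal C$ for every $u$.*

*Proof.* Let $F$ be the face with $y^2+z^2\in\operatorname{ri}F$. Then $y,z\in E(F)$, and $(\alpha y+\beta z)^2\in\operatorname{ri}F$ for all $\alpha,\beta>0$. The set of such pairs with $\alpha y+\beta z\in\mathcal C$ is relatively closed, and it is open by Lemma 3.1(b). So it contains all positive pairs, and $y,z\in\mathcal C$. For the last claim, take $y=u_+$ and $z=(|u|-u)/2$. $\square$

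For $y\in\mathcal C$, let $T_y$ be the lineality space of the tangent cone of $\mathcal C$ at $y$. Let $\mathcal C_y:=\mathcal C\cap Z_y$, and let $\pi$ be the orthogonal projection onto $L_y$.

**Lemma 3.3.** *Let $y\in\mathcal C$. The following statements hold.*

(a) *We have $\mathbb R^m=T_y\oplus Z_y$, and the tangent cone of $\mathcal C$ at $y$ is $T_y+\mathcal C_y$.*

(b) *If $z\in Z_y$ and $y+z\in\operatorname{int}\mathcal C$, then $T_y=\{t:z\circ t\in\operatorname{im}D_y\}$.*

(c) *$\langle A_\lambda t,z\rangle=0$ for all $\lambda\in L_y$, $t\in T_y$ and $z\in Z_y$.*

(d) *$\pi(\mathcal K)=\{\pi(z^2):z\in\mathcal C_y\}$.*

*Proof.* Denote the tangent cone by $\mathcal T$. For $s\in\mathcal K$, let $u_\delta:=\sqrt{y^2+\delta^2s}$. By (2.1), $u_\delta-y=O(\delta)$, and then $y\circ(u_\delta-y)=O(\delta^2)$. So $u_\delta=y+\delta z_\delta+\delta^2t_\delta$ with bounded $z_\delta\in Z_y$ and $t_\delta\in Z_y^\perp$. On $Z_y\times Z_y^\perp$ we have
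$$(y+\delta z+\delta^2t)^2=y^2+\delta^2\Psi_\delta(z,t),\qquad\Psi_\delta(z,t):=2y\circ t+(z+\delta t)^2 .$$
Thus any limit point $\bar z$ of $z_\delta$, as $\delta\downarrow0$, satisfies
$$\bar z\in\mathcal T\cap Z_y,\qquad\pi(\bar z^2)=\pi(s).\tag{3.1}$$

By Sard's theorem, we may choose $s\in\operatorname{int}\mathcal K$ so that $\pi(s)$ is a regular value of $z\mapsto\pi(z^2)$ on $Z_y$. Then $\Psi_0$ has an invertible derivative at $(\bar z,t)$ for every $t$. For small $\delta$ in a subsequence, the same holds for $\Psi_\delta$ on the segment from $(z_\delta,t_\delta)$ to $(\bar z,0)$. So $D_u$ is invertible on the segment from $u_\delta$ to $y+\delta\bar z$. By Lemma 3.1(d), the set
$$\mathcal O:=\{z\in Z_y:y+z\in\operatorname{int}\mathcal C\}$$
is nonempty. It is open in $Z_y$.

Therefore, $\mathcal T\cap Z_y$ is the closure of the cone generated by $\mathcal O$. By Lemma 3.2 and $\mathcal C\subset\mathcal T$, it equals $\mathcal C_y$. With (3.1), this proves (d). Since $\mathcal C$ is pointed, it also gives $T_y\cap Z_y=\{0\}$.

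Let $z\in\mathcal O$. The map $u\mapsto u_+$ has values in $\mathcal C$. At $u=y-z$, it has value $y$ and derivative
$$\tfrac12\big(D_{y+z}^{-1}D_{y-z}+I\big)=D_{y+z}^{-1}D_y .$$
The range of this derivative lies in $T_y$. It has dimension $m-\dim Z_y$ and equals $\{t:z\circ t\in\operatorname{im}D_y\}$. This proves (a) and (b). Since $\mathcal O$ spans $Z_y$, (c) follows. $\square$

From now on, we also assume (H2). A *smooth normal* of a face $F$ is a nonzero $\mu$ such that $F^*\cap s^\perp=\mathbb R_+\mu$ for some $s\in F$. The next lemma says that smooth normals cannot be continued algebraically outside $F^*\cup(-F^*)$.

**Lemma 3.4.** *Let $\mathcal M\subset\operatorname{span}F$ be an irreducible real algebraic set in which the smooth normals of $F$ are Zariski dense. Then a nonempty Zariski open subset of $\mathcal M$ lies in $F^*\cup(-F^*)$.*

*Proof.* Let $E:=E(F)$, and let $E_\mu$ be the kernel of the form $A_\mu$ restricted to $E$. Consider two conditions on a nonzero $\mu\in\mathcal M$:

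(i) there is $\lambda$ with $\lambda-\mu\perp F$ and $A_\lambda E_\mu=\{0\}$;

(ii) there is $u\in E_\mu$ such that $Z_u\cap E$ is a line on which the form $A_\mu$ is nonzero.

A smooth normal at $s$ satisfies both. Indeed, take $u=\sqrt s$ and a suitably scaled $\lambda\in\operatorname{ri}N_u$, and apply Lemma 3.1 in $E$.

On a nonempty Zariski open subset of $\mathcal M$, the space $E_\mu$ has a basis that is polynomial in $\mu$. There, (i) is the equality of the ranks of two polynomial matrices, and these ranks are constant on a Zariski open subset. Condition (ii) is Zariski open: it says that $H^\top A_\mu H$ is not identically zero for $u\in E_\mu$, where $H$ is the adjugate of $D_u:E\to\operatorname{span}F$. By density, both conditions hold on a nonempty Zariski open subset.

Take such a $\mu$, and change its sign if necessary so that the form in (ii) is positive. Let $\lambda_0\in\mathcal K^*$ expose $F$, so that $\ker A_{\lambda_0}=E$. For large $\rho$, the vector $\lambda+\rho\lambda_0$ certifies $u$. By (H2) it lies in $\mathcal K^*$, and hence $\mu\in F^*$. $\square$

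Next, let $u_0\in\mathcal C$ satisfy $N_{u_0}=\mathbb R_+\lambda$ with $\lambda\neq0$. Set
$$E:=\ker A_\lambda,\qquad M:=(\mathcal K\cap\lambda^\perp)^\perp ,$$
so that $\dim M=m-\dim E$. The space $Z_{u_0}$ is a line $\mathbb Rz$. The derivative of $\det D_u$ at $u_0$ along $z$ is a nonzero multiple of $\langle\lambda,z^2\rangle>0$. So, near $u_0$, the set $\{\det D_u=0\}$ is a smooth hypersurface, and it coincides with $\operatorname{bd}\mathcal C$. On it, let $\lambda(u)$ be the unit generator of $N_u$. Differentiating $A_{\lambda(u)}u=0$ shows that the derivative of $\lambda(\cdot)$ has kernel $\ker A_{\lambda(u)}$.

Suppose that $\operatorname{rank}A_{\lambda(u)}$ is constant near $u_0$. Then the positive multiples of the vectors $\lambda(u)$ form a manifold $\Lambda\subset\mathcal K^*$ of dimension $m-\dim E$. Its tangent space at $\lambda$ is orthogonal to $\mathcal K\cap\lambda^\perp$, so it equals $M$. By convexity, the inner unit normal of $\mathcal C$ is constant on $\operatorname{ri}(\mathcal C\cap\ker A_{\lambda'})$ for each $\lambda'\in\Lambda$. This defines a smooth map $\nu:\Lambda\to\mathcal C^*$, with $\nu(\lambda')\perp\ker A_{\lambda'}$.

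**Definition 3.5.** *In this situation, $\lambda$ is a regular normal if the derivative $d\nu$ at $\lambda$ has kernel $\mathbb R\lambda$.*

**Lemma 3.6.** *Let $\lambda$ be a regular normal. There are symmetric bilinear forms $S_u$ on $M$, linear in $u\in E$, such that $S_u$ is positive semidefinite for $u\in\mathcal C\cap E$, and*
$$\ker S_u=M\cap L_{|u|}\qquad\text{for all }u\in E .$$

*Proof.* Let $\hat u(\lambda')$ be the orthogonal projection of $u$ onto $\ker A_{\lambda'}$. Its derivative at $\lambda$ satisfies
$$A_\lambda\,d\hat u(\mu)=-A_\mu u,\qquad\mu\in M.\tag{3.2}$$
The map $\nu$ has values in $\mathcal C^*$, and $\nu(\lambda')$ vanishes on $\mathcal C\cap\ker A_{\lambda'}$. So its derivative at $\lambda'$ has values orthogonal to $\ker A_{\lambda'}$. Hence the function $\langle\nu(\lambda''),\hat u(\lambda')\rangle$ and both its partial derivatives vanish when $\lambda''=\lambda'$.

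Let $S_u$ be the Hessian of $\langle\nu(\lambda),\hat u(\cdot)\rangle$ at its critical point $\lambda$. Differentiating along the diagonal gives
$$S_u(\mu',\mu)=-\langle d\nu(\mu'),d\hat u(\mu)\rangle .$$
If $u\in\operatorname{ri}(\mathcal C\cap E)$ and $\lambda'$ is near $\lambda$, then $\hat u(\lambda')$ is a point near $u$ where $\det D$ vanishes, so it lies in $\mathcal C$. Thus $S_u$ is positive semidefinite, and by continuity this holds on $\mathcal C\cap E$.

By regularity, $\nu(\lambda)$ and the range of $d\nu$ span $E^\perp$. Also, $d\hat u(\mu)\perp\nu(\lambda)$. So $\mu\in\ker S_u$ if and only if $d\hat u(\mu)\in E$. By (3.2), this means $\mu\in L_u$.

Finally, $\langle\lambda',u^2\rangle=\langle A_{\lambda'}(u-\hat u(\lambda')),u-\hat u(\lambda')\rangle$. The Hessian of this function on $\Lambda$ at $\lambda$ is $2\langle A_\lambda d\hat u(\mu),d\hat u(\mu)\rangle$, whose kernel is $M\cap L_u$. So this space depends only on $u^2$. $\square$

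## 4 Reduction at a Generic Extreme Ray

We first select the points of $\mathcal C$ at which the reduction will be made.

**Lemma 4.1.** *There is a family of sets $\mathcal Y\subset\mathcal C$, called patches, whose union spans $\mathbb R^m$ and which have the following properties at each $y\in\mathcal Y$.*

(a) *$\mathcal Y$ is a connected, semialgebraic, analytic manifold of extreme vectors of $\mathcal C$, invariant under positive scaling. Its tangent space at $y$ is $T_y$.*

(b) *Write $\mathcal Y$ near $y$ as a graph $y+t+\frac12\Gamma(t)+o(\|t\|^2)$ over $T_y$, with $\Gamma:T_y\to Z_y$ quadratic. Then $\Gamma(t)\in\mathcal C_y\setminus\{0\}$ for $t\notin\mathbb Ry$.*

(c) *For each $\lambda\in N_y$ and $t\in T_y$, there is a smooth two-sided curve $(y(\tau),\lambda(\tau))$ through $(y,\lambda)$ with $y(\tau)\in\mathcal Y$, $\lambda(\tau)\in N_{y(\tau)}$ and $\dot y(0)=t$.*

(d) *Let $\mathcal R_{ij}$ be the set of pairs $(y,\lambda)$ with $y\in\mathcal Y$ and $\lambda$ extreme in $N_y$, such that $A_\lambda$ has rank $i$ and its restriction to $Z_y$ has rank $j$. The sets $\mathcal R_{ij}$ are simultaneously topologically trivial over $\mathcal Y$.*

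*Proof.* Fix $w_0\in\operatorname{int}\mathcal C^*$, and let
$$\sigma(w):=\min\{\langle w,y\rangle:y\in\mathcal C,\ \langle w_0,y\rangle=1\}.$$
This function is concave and semialgebraic. On an open dense set, it is analytic and its Hessian has locally constant rank. There, $y=\nabla\sigma(w)$ is the unique minimizer, and the image of a small neighborhood under $\nabla\sigma$ is a manifold $\mathcal Y_1$.

The fiber over $y$ is a relatively open part of the convex set $\mathbb Rw_0+(\mathcal C^*\cap y^\perp)$, which has dimension $1+m-\dim T_y$. So the cone over $\mathcal Y_1$ has dimension $\dim T_y$. Its tangent space lies in $T_y$, which gives (a).

We have $\Gamma(t)\in\mathcal C_y$ by Lemma 3.3(a). The vector $w-\sigma(w)w_0$ lies in $\mathcal C^*\cap y^\perp$, so it vanishes on $T_y$. Its value at $\nabla\sigma(w+\tau v)$ is
$$-\tfrac12\tau^2\langle\nabla^2\sigma(w)v,v\rangle+o(\tau^2).$$
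The coefficient is nonzero if $t=\nabla^2\sigma(w)v\neq0$. Thus $\Gamma(t)\ne0$ for nonzero $t$ tangent to $\mathcal Y_1$. Since $\Gamma(t+\alpha y)=\Gamma(t)$ for a cone, (b) follows.

Now stratify $\{(y,\lambda):y\in\mathcal Y_1,\ \lambda\in N_y\}$ into finitely many semialgebraic manifolds. Outside a closed, nowhere dense, semialgebraic subset of $\mathcal Y_1$, each stratum projects submersively, by Sard's theorem. After enlarging this subset, the sets in (d) are trivial over each component of its complement, by Hardt's theorem [2, Theorem 9.3.2]. We take the cones over these components as patches.

The patches contain $\nabla\sigma(w)$ for a dense set of $w$. So their closed convex hull is $\mathcal C$, and they span $\mathbb R^m$. $\square$

The dimension of $Z_y$ is constant on a patch. By Lemma 3.3(a) and the inverse function theorem, each $u$ near $y\in\mathcal Y$ is uniquely $y'+z'$, with $y'\in\mathcal Y$ near $y$ and $z'\in Z_{y'}$ small. The map $R(u):=y'$ is a smooth retraction. Since $u^2=(y')^2+(z')^2$, for every face $F$ we have
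$$u\in E(F)\quad\Longrightarrow\quad R(u)\in E(F).\tag{4.1}$$

The *reduced product* at $y$ is the map $Z_y\times Z_y\to L_y$ given by $(z,z')\mapsto\pi(z\circ z')$.

**Proposition 4.2.** *Let $y$ belong to a patch. The squares of the reduced product form the proper cone $\pi(\mathcal K)$, whose dual is $N_y$. The cone $\mathcal C_y$ is a convex normalization for it, and (H1) and (H2) hold.*

*Proof.* The set of squares is $\pi(\mathcal K)$ by Lemma 3.3(d). It is closed and pointed because $y$ is certified. By Lemma 3.3(c), the reduced counterpart of $L_z$ is $L_y\cap L_z$. The counterpart of $Z_z$ is
$$\tilde Z_z:=\{w\in Z_y:z\circ w\in\operatorname{im}D_y\}.$$

*Condition (H2).* Let $\lambda$ certify $z$ for the reduced product. As $\varepsilon\downarrow0$, limits of unit vectors in $Z_{y+\varepsilon z}$ belong to $\tilde Z_z$. So $\lambda$ certifies $y+\varepsilon z$ for small $\varepsilon$, and $\lambda\in N_y$.

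*Condition (H1).* Let $z\in\mathcal C_y$ and $\lambda\in\operatorname{ri}N_{y+z}$, where $N_{y+z}=N_y\cap(z^2)^\perp$. Put $F=\mathcal K\cap\lambda^\perp$ and $E=E(F)$. We must show that
$$\tilde Z_z\cap E=\{0\}.\tag{4.2}$$
Let $w$ lie in this intersection, and write $z\circ w=y\circ t$ with $t\in T_y$. Take the curve of Lemma 4.1(c). Then $A_{\dot\lambda}y+A_\lambda t=0$, and $\dot\lambda\perp F$ because $\lambda(\tau)\in\mathcal K^*$. Since $z\circ w\in\operatorname{span}F$,
$$\langle A_\lambda t,t\rangle=-\langle\dot\lambda,y\circ t\rangle=-\langle\dot\lambda,z\circ w\rangle=0 .$$
Hence $t\in E$. Now apply Lemma 3.3 to the product restricted to $E$, where $y+z$ is an interior point. By part (b), $w$ lies in the lineality space at $y$. Since $w\in Z_y\cap E$, part (a) gives $w=0$.

*Normalization.* Roots in $\mathcal C_y$ exist by Lemma 3.3(d). Suppose that $z,z'\in\mathcal C_y$ have the same reduced square. Then $N_{y+z}=N_{y+z'}$, so $y+z$, $y+z'$ and their midpoint are interior to the same set $\mathcal C\cap E$. Since $z-z'\in\tilde Z_{(z+z')/2}\cap E$, (4.2) gives $z=z'$. $\square$

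## 5 Characterization of Symmetric Cones

We prove the following statement by induction on $m$. Its last two parts serve only the induction.

**Proposition 5.1.** *Suppose that a product with a convex normalization satisfies (H1) and (H2). Then:*

(a) *$\mathcal K$ is symmetric;*

(b) *the square roots of the extreme vectors of $\mathcal K$ span $\mathbb R^m$;*

(c) *each irreducible factor of $\mathcal K^*$ contains a regular normal.*

The case $m=1$ is trivial. Let $m\ge2$, assume the proposition in lower dimensions, and fix $y$ in a patch $\mathcal Y$. Then $1\le\dim Z_y<m$. By Proposition 4.2, $\mathcal J:=L_y$ is a Euclidean Jordan algebra with $\mathcal J_+=N_y$. We compose $\pi$ with a linear automorphism of $\mathcal J$ so that $\operatorname{tr}(\lambda\bullet\pi(s))=\langle\lambda,s\rangle$ for $\lambda\in\mathcal J$. Then $\pi(\mathcal K)=\mathcal J_+$. Let $T$ be any complement of $\mathbb Ry$ in $T_y$.

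**Lemma 5.2.** *If $\lambda\in\mathcal J$, $t\in T_y$ and $A_\lambda t=0$, then $A_\lambda\Gamma(t)=0$. Moreover, $(t|t'):=\langle A_et,t'\rangle$ is an inner product on $T$. The self-adjoint operators on $T$ defined by $(B(\lambda)t|t'):=\langle A_\lambda t,t'\rangle$ satisfy $B(\lambda\bullet\lambda)=B(\lambda)^2$.*

*Proof.* Take the curve $y(\tau)=y+\tau t+\frac12\tau^2\Gamma(t)+\cdots$ in $\mathcal Y$, and a smooth $\lambda(\tau)\in L_{y(\tau)}$ through $\lambda$. Differentiating $A_{\lambda(\tau)}y(\tau)=0$ once gives $\dot\lambda\in L_y$. Differentiating again gives
$$A_{\ddot\lambda}y+2A_{\dot\lambda}t+A_\lambda\Gamma(t)=0 .$$
By Lemma 3.3(c), the first two terms are orthogonal to $Z_y$, and the last one is orthogonal to $T_y$. So the last one vanishes.

If $t\notin\mathbb Ry$, it follows that $\lambda\in L_{y+\Gamma(t)}=\operatorname{span}N_{y+\Gamma(t)}$. By Lemma 4.1(b) and (H1), the face $N_{y+\Gamma(t)}$ is not all of $N_y$. So $\lambda$ is not invertible in $\mathcal J$. Together with Lemma 3.3(c), this shows that the form $A_\lambda$ is nonsingular on $T$ whenever $\lambda$ is invertible. In particular, $A_e$ is positive definite on $T$.

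For an idempotent $c$, the element $c-\theta e$ is invertible unless $\theta\in\{0,1\}$. So $B(c)$ is an orthogonal projection. The projections of a Jordan frame add up to $B(e)=I$, so they are mutually orthogonal. The spectral theorem now gives the last identity. $\square$

Lemma 3.3(c), and Lemma 3.1(b) for the reduced product, show that each idempotent $c$ satisfies
$$\ker A_c=\mathbb Ry\oplus\ker B(c)\oplus(Z_y\cap\ker A_c),\qquad\dim(Z_y\cap\ker A_c)=\dim\mathcal J(c,0).\tag{5.1}$$
Taking $c=e$, we see that $y^2$ is an extreme vector of $\mathcal K$. This holds at every point of every patch, which proves Proposition 5.1(b).

For primitive $c$, let $T_c:=\operatorname{im}B(c)$ and $k(c):=\dim T_c$. By connectedness, $k(c)$ depends only on the simple ideal containing $c$. Let $z_c\in\mathcal C_y$ satisfy $\pi(z_c^2)=c$, and define
$$F_c:=\mathcal K\cap(e-c)^\perp=\mathcal K\cap\pi^{-1}(\mathbb R_+c).$$
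By (5.1), $E(F_c)=\mathbb Ry\oplus T_c\oplus\mathbb Rz_c$.

The squares of the points of $\mathcal Y$ form a connected analytic manifold of dimension $1+\dim T$. Its tangent space at $y^2$ is $\operatorname{im}D_y=\ker\pi$. We denote its Zariski closure, which is irreducible, by $\mathcal X$.

**Lemma 5.3.** *If $k(c)\ge1$, then $F_c$ is linearly isomorphic to a second-order cone of dimension $k(c)+2$, and its relative boundary lies in $\mathcal X$. Near $y$, the relative boundary of $\mathcal C\cap E(F_c)$ lies in $\mathcal Y$.*

*Proof.* Write $F=F_c$ and $E=E(F)$. By (4.1), $R$ restricts to a retraction of a neighborhood of $y$ in $E$. So, near $y$, the set $\mathcal Y\cap E$ is a hypersurface of $E$, tangent to $\mathbb Ry\oplus T_c$. It consists of extreme vectors, and hence is an open part of the relative boundary of $\mathcal C\cap E$.

At its points $y'$ we have $\dim(Z_{y'}\cap E)=1$, by semicontinuity. So each $(y')^2$ spans an exposed ray of $F$ with a single normal ray. These normal rays are distinct. Thus the smooth normals of $F$ contain a semialgebraic set of codimension one in $\operatorname{span}F$. They are therefore Zariski dense in the zero set of some irreducible factor $h$ of $\det(A_\mu|_E)$.

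Fix $\mu_0\in\operatorname{ri}F^*$. The form $A_{\mu_0}$ is positive definite on $E$, so on a generic line parallel to $\mu_0$, the polynomial $h$ has $\deg h$ distinct real zeros. By Lemma 3.4, they lie in $F^*\cup(-F^*)$. They lie on the boundary of this set, since $A_\mu|_E$ is singular there. Such a line meets the boundary of each of the two cones once, so $\deg h\le2$.

Degree one is impossible, because $F^*\cup(-F^*)$ contains no plane. So the two zeros are exactly the two boundary points. Thus $F^*$ is a pointed cone bounded by a quadric, that is, a second-order cone, and so is $F$. An open part of its boundary lies in $\mathcal X$, and hence all of it does. $\square$

**Lemma 5.4.** *Each simple ideal of $\mathcal J$ contains a primitive idempotent that is a regular normal for the original product.*

*Proof.* By induction, the ideal contains a regular normal $\lambda$ of the reduced product. We scale it to be an idempotent. Take a small $z\in\mathcal C_y$ with $\pi(z^2)\in\operatorname{ri}(\mathcal J_+\cap\mathcal J(\lambda,0))$, and put $u_0=y+z$. Then $N_{u_0}=\mathbb R_+\lambda$.

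For $u\in\operatorname{bd}\mathcal C$ near $u_0$, the vector $\lambda(u)$ is extreme in $N_{R(u)}$, by (4.1). By (5.1), the rank of $A_\mu$ is locally constant on the extreme vectors $\mu$ of $N_y$. Lemma 4.1(d) then shows that $\operatorname{rank}A_{\lambda(u)}$ is constant near $u_0$. So $\Lambda$ and $\nu$ are defined.

We claim that the positive semidefinite form $q(t):=\langle\nu(\lambda),\Gamma(t)\rangle$ on $T$ has kernel $\ker B(\lambda)$. It vanishes there by Lemma 5.2. The vector $\nu(\lambda)$ vanishes on $T_y$, so it does not vanish on $Z_y$. By induction, the vectors $z_c$ span $Z_y$, so $\langle\nu(\lambda),z_c\rangle>0$ for some $c$. Then $A_\lambda z_c\ne0$, so $c$ lies in the same ideal as $\lambda$. For nonzero $t\in T_c$, Lemma 5.2 applied to $e-c$ shows that $\Gamma(t)$ is a positive multiple of $z_c$. Hence $q$ has rank at least $k(c)=k(\lambda)$, which proves the claim.

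Now let $d\nu(\mu)=0$, and take a curve $\lambda(\tau)$ in $\Lambda$ through $\lambda$ with velocity $\mu$. Project $y$ onto $\ker A_{\lambda(\tau)}$ and apply $R$. By (4.1), this gives a curve $y(\tau)\in\mathcal Y\cap\ker A_{\lambda(\tau)}$. After rescaling, its velocity $t$ lies in $T$. Differentiating $\langle\nu(\lambda(\tau)),\dot y(\tau)\rangle=0$ gives $q(t)=0$. So $A_\mu y=-A_\lambda t=0$, and $\mu\in M\cap L_y$.

This last space is the tangent space of the manifold $\tilde\Lambda$ of the reduced product. For $\lambda'\in\tilde\Lambda$ near $\lambda$, the space $\ker A_{\lambda'}$ has the same dimension as $\ker A_\lambda$, so it contains a point near $u_0$. Hence $\lambda'\in\Lambda$. Moreover, the restriction of $\nu(\lambda')$ to $Z_y$ is a positive multiple of the corresponding normal of $\mathcal C_y$. Regularity for the reduced product now gives $\mu\in\mathbb R\lambda$. $\square$

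The next lemma bounds the size of the representation $B$. Its proof uses slack values outside $\mathcal C$.

**Lemma 5.5.** *Suppose that $T\ne\{0\}$. Then $B$ is nonzero on exactly one simple ideal $\mathcal J_1$. Let $r$ be its rank and $k$ the value of $k(c)$ on it. Then $\dim T=rk$, and if $r\ge2$, the constant $d$ of $\mathcal J_1$ equals $k$. The relative boundaries of the faces $F_c$, $c\in\mathcal J_1$, are together Zariski dense in $\mathcal X$.*

*Proof.* Let $\lambda$ be as in Lemma 5.4, and let $c$ be a primitive idempotent orthogonal to $\lambda$ with $k(c)\ge1$. We first show that
$$k(\lambda)\le\delta:=\dim\big(\mathcal J(\lambda,\tfrac12)\cap\mathcal J(c,\tfrac12)\big).\tag{5.2}$$
Note that $E(F_c)\subset\ker A_\lambda$. By (5.1), $\dim M=k(\lambda)+1+\dim\mathcal J(\lambda,\frac12)$. Since $\pi(\mathcal K\cap\lambda^\perp)$ spans $\mathcal J(\lambda,0)$, we also have $M\cap L_y=\mathbb R\lambda\oplus\mathcal J(\lambda,\frac12)$. If $u^2\in\operatorname{ri}F_c$, then $L_{|u|}=\mathcal J(c,0)$. Thus Lemma 3.6 gives
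$$\operatorname{rank}S_y=k(\lambda),\qquad\operatorname{rank}S_u=k(\lambda)+\delta\quad\text{whenever }u^2\in\operatorname{ri}F_c .$$

Take $y'\in\mathcal Y\cap E(F_c)$ near $y$ and not proportional to it. We claim that $(y+\theta y')^2\in\operatorname{ri}F_c$ for all $\theta\ne0$. Otherwise, by Lemma 5.3, this square is an extreme vector. Its root is then unique up to sign, so one of $\pm(y+\theta y')$ lies on the relative boundary of $\mathcal C\cap E(F_c)$. For $\theta<0$, this contradicts the extremality of $y$ and $y'$ in $\mathcal C$. For $\theta>0$, it contradicts the extremality of the points of $\mathcal Y$.

So $S_y+\theta S_{y'}$ has rank $k(\lambda)+\delta$ for all $\theta\ne0$. The two forms are positive semidefinite, so they can be diagonalized simultaneously. No diagonal position is nonzero in both, since otherwise the rank would drop at some $\theta<0$. Hence their ranks add up, and $\operatorname{rank}S_{y'}=\delta$. Lower semicontinuity of the rank gives (5.2).

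For idempotents in different ideals, $\delta=0$. So only one ideal acts nontrivially, $\dim T=rk$, and $k\le d$ if $r\ge2$. Distinct faces $F_c$ meet only in $\mathbb R_+y^2$. The union of their relative boundaries is therefore a semialgebraic subset of $\mathcal X$ of dimension $k+1+(r-1)d$. Since $\dim\mathcal X=1+rk$, the remaining claims follow. $\square$

**Proposition 5.6.** *The point $y^2$ lies in a face $\mathcal K_1$ that is an irreducible symmetric cone and satisfies*
$$E(\mathcal K_1)\circ\mathbb R^m\subset\operatorname{span}\mathcal K_1.\tag{5.3}$$

*Proof.* If $T=\{0\}$, then $\operatorname{im}D_y=\mathbb Ry^2$, and we take $\mathcal K_1=\mathbb R_+y^2$.

Otherwise, write $\mathcal J=\mathcal J_0\oplus\mathcal J_1$ as a sum of ideals, and let $e_0$ be the identity of $\mathcal J_0$. By Lemma 5.5, $V:=\operatorname{span}\mathcal X$ equals $\pi^{-1}(\mathcal J_1)$. The face $\mathcal K_1:=\mathcal K\cap e_0^\perp=\mathcal K\cap V$ spans $V$. The ideal $\mathcal J_0$ is spanned by elements of $\mathcal K^*$ that vanish on $\mathcal K_1$, and their matrices annihilate $E(\mathcal K_1)$. This gives (5.3).

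If $r=1$, then $\mathcal K_1=F_c$, and Lemma 5.3 applies. So let $r\ge2$. By density, $\pi(\mathcal X)$ consists of elements of $\mathcal J_1$ of rank at most one. Along a curve in $\mathcal Y$ with velocity $t$, we have $\pi(y(\tau)^2)=\tau^2\pi(t^2)+o(\tau^2)$. Hence $\Phi(t):=\pi(t^2)$ has rank at most one. If $\Phi(t)\in\mathbb R_+c$, then $B(e-c)t=0$. Therefore,
$$T=\bigcup_cT_c .\tag{5.4}$$

Fix a primitive idempotent $\lambda\in\mathcal J_1$. Since $B(\lambda)\ne0$, there is $y'\in\mathcal Y$ such that $s':=(y')^2$ satisfies $\langle\lambda,s'\rangle=1$. All the preceding results apply at $y'$, and we mark the corresponding objects with primes. The sets $\mathcal X$, $V$ and $\mathcal K_1$ are unchanged. By Lemma 4.1(d), so are $k$ and $r$. We proceed in four steps.

*Step 1: Each face $F'_c$, $c\in\mathcal J'_1$, contains a nonzero point of $G:=\mathcal K_1\cap\lambda^\perp$.*

Suppose first that $\pi$ is injective on $\operatorname{span}F'_c$. A relative interior point of $F'_c$ is a sum of two boundary points, so $\pi(F'_c)$ lies in a face of rank two of $\mathcal J_+\cap\mathcal J_1$. Both cones have dimension $k+2$. The boundary of the first consists of elements of rank at most one, so the two cones coincide. Hence $\lambda$ vanishes at a nonzero point of $F'_c$.

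Otherwise, we can move any point of $F'_c$ to its relative boundary along $\ker\pi$. Then $\pi(F'_c)$ is a convex cone of elements of rank at most one, and so it is a ray $\mathbb R_+\bar c$. By dimension, $F'_c=F_{\bar c}$, which contains $y^2\in G$.

*Step 2: Coordinates on $V$.*

Let $\Omega$ be the cone of squares of $\mathcal J'_1$. The point found in Step 1 is not a multiple of $s'$, so $\pi'$ maps it to a positive multiple of $c$. Hence $\pi'(G)=\Omega$. Applying (5.1) to $\lambda+e_0$ gives
$$\dim G=\dim V-(1+rk)=\dim\mathcal J'_1 .$$
So $\pi'$ identifies $\operatorname{span}G$ with $\mathcal J'_1$, and $V=\operatorname{im}D_{y'}\oplus\operatorname{span}G$.

Choose $T'=\{t\in T_{y'}:\langle\lambda,y'\circ t\rangle=0\}$. Each point of $V$ is uniquely
$$as'+2y'\circ t+b,\qquad a\in\mathbb R,\quad t\in T',\quad b\in\mathcal J'_1 ,$$
and we denote it by $(a,t,b)$. Here $a$ is the value of $\lambda$, and $b$ is the value of $\pi'$.

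The span of $F'_c$ consists of the points $(a,t,\beta c)$ with $t\in T'_c$. This second-order cone is supported by $\beta=0$ at $(1,0,0)$, and by $a=0$ at $(0,0,c)$. So its boundary has an equation $a\beta=q_c(t)$, with $q_c$ quadratic. Squaring a curve in $\mathcal Y\cap E(F'_c)$ with velocity $t$ at $y'$ shows that $q_c(t)c=\Phi'(t)$. By (5.4), $\mathcal K_1$ contains $(1,t,\Phi'(t))$ for every $t\in T'$. Thus it contains the convex cone
$$\mathcal K_0:=\operatorname{cl}\{(a,t,b):a>0,\ b-\Phi'(t)/a\in\Omega\}.$$

*Step 3: The cone $\mathcal K_0$ is symmetric and irreducible.*

We have $\operatorname{tr}(b\bullet\Phi'(t))=(B'(b)t|t)$, and $B'(b^{-1})=B'(b)^{-1}$ by Lemma 5.2. Since $\Phi'(t)$ has rank at most one,
$$\operatorname{ri}\mathcal K_0=\{(a,t,b):b\in\operatorname{ri}\Omega,\ a>(B'(b)^{-1}t|t)\}.\tag{5.5}$$
Use the inner product $a\tilde a+2(t|\tilde t)+\operatorname{tr}(b\bullet\tilde b)$. A point $(a,t,b)$ lies in the dual cone if and only if $b\in\Omega$ and
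$$a+2(t|\tilde t)+(B'(b)\tilde t|\tilde t)\ge0\qquad\text{for all }\tilde t .$$
The interior of this set is again (5.5), so $\mathcal K_0$ is self-dual.

Let $U_\mu$ be the quadratic representation of $\mu\in\operatorname{ri}\Omega$. By Lemma 5.2, $\Phi'(B'(\mu)t)=U_\mu\Phi'(t)$. So $\mathcal K_0$ is preserved by the invertible linear maps
$$(a,t,b)\mapsto\big(a,\ t+at_0,\ b+2\pi'(t\circ t_0)+a\Phi'(t_0)\big),\qquad t_0\in T',$$
$$(a,t,b)\mapsto\big(\theta^2a,\ \theta B'(\mu)t,\ U_\mu b\big),\qquad\theta>0 .$$
Maps of the first kind reduce any interior point to one with $t=0$, and maps of the second kind act transitively on such points. Hence $\mathcal K_0$ is homogeneous.

Its extreme vectors are the nonzero boundary points of the faces $F'_c$. They form a connected set, so $\mathcal K_0$ is irreducible. By Lemma 5.5, $\mathcal X$ is its set of elements of rank at most one. In particular, $\mathcal K_0=\operatorname{conv}(\mathcal X\cap\mathcal K)$ does not depend on $y'$.

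*Step 4: We have $\mathcal K_1=\mathcal K_0$.*

The extreme vectors of $\mathcal K_0^*$ that vanish at $s'$ are the positive multiples of the functionals $\operatorname{tr}(c\bullet b)$, with $c\in\mathcal J'_1$ primitive. They are smooth normals of $\mathcal K_0$ and are nonnegative on $\mathcal K_1$. So they are smooth normals of $\mathcal K_1$.

As $y'$ varies, $s'$ runs through an open set of extreme rays of $\mathcal K_0$. By transitivity on orthogonal pairs, these functionals then fill an open set of extreme vectors of $\mathcal K_0^*$. Apply Lemma 3.4 to the irreducible set of elements of rank at most one associated with $\mathcal K_0^*$, which is smooth away from the origin. It shows that a dense set of extreme vectors of $\mathcal K_0^*$ lies in $\mathcal K_1^*\cup(-\mathcal K_1^*)$. They are positive on $\operatorname{ri}\mathcal K_0$, so they lie in $\mathcal K_1^*$. Thus $\mathcal K_0^*\subset\mathcal K_1^*$, and $\mathcal K_1\subset\mathcal K_0$. $\square$

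*Proof of Proposition 5.1.* Let $\mathcal K_1\neq\mathcal K_2$ be two faces given by Proposition 5.6. Write $E_i=E(\mathcal K_i)$, $V_i=\operatorname{span}\mathcal K_i$ and $F=\mathcal K_1\cap\mathcal K_2$. We may assume $F\ne\mathcal K_1$. For $v\in\operatorname{int}\mathcal C$, (5.3) gives $D_vE_i=V_i$. So $V_1\cap V_2=D_vE(F)$ has dimension $\dim F$, and it equals $\operatorname{span}F$.

Let $u\in\mathcal C$ with $u^2\in\operatorname{ri}F$. By (5.3), $u\circ E_1\subset\operatorname{span}F$. By Lemma 3.1(c) in $E_1$, the space $u\circ E_1$ is the orthogonal complement of $\mathcal K_1^*\cap F^\perp$ in $V_1$. If $F\neq\{0\}$, this complement is strictly larger than $\operatorname{span}F$, because a nontrivial idempotent of a simple algebra has a nonzero $\frac12$-eigenspace. Hence $F=\{0\}$, and $E_1\circ E_2\subset V_1\cap V_2=\{0\}$.

So the distinct spaces $E_i$ obtained from all the patches are mutually orthogonal for a positive definite $A_\lambda$. They span $\mathbb R^m$ by Lemma 4.1. Squaring gives $\mathcal K=\sum_i\mathcal K_i$, and the sum is direct because $\sum_i\dim V_i=m$. This proves (a).

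Part (b) was proved after (5.1). For (c), the generator of a one-dimensional factor of $\mathcal K^*$ spans an isolated extreme ray, so it is regular with $\Lambda$ equal to that ray. For any other factor $\mathcal K_1$, Lemma 5.4 gives a regular normal in $\mathcal J_1$. It is an extreme vector of $\mathcal K^*$ that does not vanish on $\mathcal K_1$, so it lies in the corresponding dual factor. $\square$

We can now state the main result.

**Theorem 5.7.** *For a proper cone $\mathcal K\subset\mathbb R^m$, the following statements are equivalent.*

(a) *For some $\ell$, the cone $\mathcal K$ is the set of squares of a product on $\mathbb R^\ell$ with a convex normalization, for which properties (A) and (B) hold.*

(b) *The cone $\mathcal K$ is symmetric.*

*Every product as in (a) has $\ell=m$.*

*Proof.* Statement (a) implies (b) by Propositions 2.2 and 5.1, and it implies $\ell=m$ by Lemma 3.1(a).

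Conversely, take a Jordan product whose cone of squares is $\mathcal K$, and let $\mathcal C=\mathcal K$. Conditions (H1) and (H2) do not depend on the inner product used to represent multipliers, so we use the trace form. If $y\in\mathcal K$ has support idempotent $c$, then $Z_y=\mathcal J(c,0)$, and $e-c$ certifies $y$. This gives (H1). Condition (H2) is [13, Theorem 3.3]: if $y\circ\lambda=0$, and $\langle w\circ w,\lambda\rangle>0$ for all nonzero $w$ with $y\circ w=0$, then $\lambda\in\mathcal K$. Proposition 2.2 completes the proof. $\square$

## 6 Examples

The first two examples show that each direction of the equivalence is needed in Theorem 5.7.

**Example 6.1.** *Property (A) alone does not imply symmetry.*

Slightly perturb the coefficients of the Jordan product of the second-order cone in $\mathbb R^3$, and view squaring as a map of rays. Before the perturbation, $\det D_y=y_0(y_0^2-\|\bar y\|^2)$. The circle $y_0=\|\bar y\|$ is a regular part of the zero set, so it persists as a curve of positive curvature. Let $\mathcal C$ be the convex cone that it bounds.

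Squaring embeds this curve as another curve of positive curvature, and it is a local diffeomorphism inside. By a degree count, it maps $\mathcal C$ bijectively onto the cone bounded by the image curve. At nonzero boundary points, a generator $\lambda$ of $L_y$ still certifies $y$, and $A_\lambda$ still has two positive eigenvalues. These vectors $\lambda$ are the normals of the image cone, so that cone contains all the squares, and (H1) holds.

For a generic perturbation, the cubic $\det A_\lambda$ is irreducible. Then $\mathcal K^*$ is bounded neither by a quadric nor by planes, so it is not symmetric.

**Example 6.2.** *Property (B) alone does not imply symmetry.*

Take the product of Example 6.1. Define the square of $u=(u_1,\dots,u_4)\in(\mathbb R^3)^4$ as $\sum_iu_i^2$, with normalization $\mathcal C\times\{0\}^3$. The cone is unchanged. For each $u$, there is $a\ne0$ with $\sum_ia_iu_i=0$, and then $(a_1w,\dots,a_4w)\in Z_u$ for all $w$. So a vector certifying $u$ is positive on every $w^2$ with $w\neq0$, and (H2) holds.

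The last example explains why the theorem concerns the cone and not the product.

**Example 6.3.** *A product satisfying (A) and (B) need not be linearly equivalent to a Jordan product.*

Consider the quadratic map
$$(\zeta,v)\mapsto(|\zeta|^2+\|v\|^2,\ 2\zeta v),\qquad(\zeta,v)\in\mathbb C\times\mathbb C^2 .$$
It is constant on the circles $\{(e^{i\theta}\zeta,e^{-i\theta}v)\}$. On $\{\operatorname{Im}\zeta=0\}$, it is the Jordan square for the second-order cone in $\mathbb R^5$. We restrict it instead to
$$W:=\{\operatorname{Im}\zeta=\tfrac12\operatorname{Re}v_1\},$$
with the convex cone
$$\mathcal C:=\Big\{(\zeta,v)\in W:\operatorname{Re}\zeta\ge\big(\|v\|^2-\tfrac14(\operatorname{Re}v_1)^2\big)^{1/2}\Big\}.$$

A circle lies in $W$ if $\zeta=i\bar v_1/2$. Otherwise, it meets $W$ transversally in two opposite points. Each nonzero point of the second-order cone is the image of exactly one circle with $|\zeta|\ge\|v\|$. Hence $\mathcal C$ is a convex normalization.

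By (2.1), a certified point is an isolated root of its square. A nonzero point of $W$ with $\zeta=0$ or $\zeta=i\bar v_1/2$ is not isolated. Near any other nonzero point, moving along the circles gives a diffeomorphism from $W$ to $\{\operatorname{Im}\zeta=0\}$ that preserves squares. Certification is invariant under such diffeomorphisms, so (H1) and (H2) are inherited from the Jordan product. At the origin they are clear.

For the Jordan product, the points with infinitely many roots form a single ray. Here they include the squares of all nonzero points with $\zeta=i\bar v_1/2$. So the two products are not linearly equivalent.

## 7 Conclusions

For bilinear slack maps with a convex normalization, the equivalence proved in [7, 12, 13] has reached its full range: it holds for symmetric cones and for no others. In particular, no such reformulation exists for a nonsymmetric homogeneous cone, however many slack variables are used. A second-order theory for other cones must give up one of the two implications, the convex normalization, or bilinearity, as the map in [11] does.

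Convexity of the normalization is used at several points of the proof, and we do not know whether continuity of the selected root would suffice. The classification of the products themselves also remains open. By Example 6.3, it includes more than the Jordan products.
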